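# On the consistency of clusterwise functional linear regression: counterexamples, and short proofs for known or separated groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Song, Zhang, Zhu and Zhu (2021) fit clusterwise functional linear models by a K-means type M-estimator. They state that a Bayesian information criterion finds the number of groups and that the coefficients are estimated at optimal rates. We show that these theorems have no nonvacuous proof at full strength. As printed, they hold only because a growth condition among their hypotheses can never be met. When that condition is restricted to the coefficient class of the model, both are false. With continuous errors, the criterion asymptotically selects the largest number of groups allowed. With two groups, an even loss and continuous unbounded errors, the estimator is inconsistent. We then give short proofs of corrected statements, for independent sampling, regular convex losses and densely observed noisy curves. The stated rates hold when the groups are known, and in particular for one group. They hold for unknown groups if the errors are bounded, the regression functions are far apart and the design satisfies a small-ball condition. For continuous errors and sufficiently distant groups, a suitable nonvanishing penalty selects the correct number of groups.

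*Keywords:* Information criterion; K-means; M-estimation; Principal components

## 1. Introduction

When a population is made up of unobserved subgroups, a functional predictor may act on a scalar response differently in each of them. The clusterwise functional linear model describes this situation by

$$Y_i=f_{Z_i}(X_i)+\epsilon_i,\qquad f_k(x)=\mu_k^0+\int_0^1x(t)\beta_k^0(t)\,dt,\tag{1}$$

where the label $Z_i\in\{1,\dots,K_0\}$ is hidden. Li et al. (2021) estimate (1) by minimizing a convex loss over all partitions of the sample and all fits on the leading principal components. Their Theorem 1 asserts that an information criterion recovers $K_0$. Their Theorem 2 asserts a root-$n$ rate for the intercepts and the minimax rate for the slopes.

For scalar predictors, this way of fitting goes back to Späth (1979), and Rao et al. (2007) proposed a related selection criterion. Hard assignment has long been known to cause asymptotic bias (Marriott, 1975; Bryant and Williamson, 1978); see Serov et al. (2026) for a recent treatment. Indeed, K-means converges to the minimizer of its population criterion (Pollard, 1981), which need not be the true parameter. Hennig (2000) showed that clusterwise regressions can also fail to be identifiable. Our negative results carry these known phenomena over to (1).

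For one group, Hall and Horowitz (2007) obtained the slope rate under squared loss. Kato (2012) treated quantile loss, Tang (2017) studied M-estimation, and Yan and Yao (2026) cover sparse as well as dense sampling for mean regression. The analyses of Hall and Horowitz, Kato, and Yan and Yao use lower bounds on eigenvalue spacings. For the prediction error, Brunel et al. (2013) and Hucker and Wahl (2022) avoid such bounds.

We do not give a meaningful proof of the two theorems at full strength, because none exists. Our results are as follows. First, their hypotheses are contradictory as printed. Second, after the natural repair both conclusions fail, even for Gaussian curves and errors, and no other estimator attains them in the stated generality. Third, the stated rates hold for known groups. The proof needs one operator identity and one convexity argument, and it uses neither eigenvalue spacings nor eigenfunction expansions. Fourth, under additional separation conditions, we recover the rates for unknown groups and, with a larger penalty, consistent selection. We have not seen the supplementary proofs of Li et al. (2021). Our findings concern their statements, and we use none of their lemmas.

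Section 2 defines the estimator, Section 3 states the results, and Section 4 gives examples. Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Estimation

As in the theory of Li et al. (2021), there is one functional predictor. We take $(X_i,Z_i,\epsilon_i)$ to be independent copies of a triple $(X,Z,\epsilon)$ with independent components. The curves are seen through $X_i(t_{ij})+e_{ij}$, $j\le\tilde m_i$. The $e_{ij}$ are i.i.d., centered, of finite variance, and independent of everything else.

Let $\hat X_i$ be the local linear smooth of the $i$th curve with bandwidth $h_w$, and put $U_i=\hat X_i-n^{-1}\sum_j\hat X_j$. Write $\Sigma$ for the covariance operator of $X$, with eigenpairs $(\lambda_j,\varphi_j)$. Let $\hat\Sigma=n^{-1}\sum_iU_i\otimes U_i$ have eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and let $\hat P$ project onto its first $m=m_n\ge1$ eigenfunctions. The vectors of fitted values form the space

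$$V=\big\{(\mu+\langle U_i,\gamma\rangle)_{i\le n}:\ \mu\in\mathbb R,\ \gamma=\hat P\gamma\big\},$$

which contains the constants and has dimension at most $m+1$. For a loss $\phi$, minimization over partitions into $K$ groups and over fits within groups gives

$$\hat R_K=\min_{w_1,\dots,w_K\in V}\frac1n\sum_{i=1}^n\min_{l\le K}\phi(Y_i-w_{li}).\tag{2}$$

Let $(\hat\mu_l,\hat\beta_l)$ be the coefficients of any minimizer for $K=K_0$. Given an increasing function $q$, the selected number of groups is

$$\hat K_n=\arg\min_{K\le K_{\max}}\{\log\hat R_K+q(K)\nu_n\},\qquad \nu_n=A_n(m+1)/n.$$

We fix a finite $K_{\max}\ge K_0$. Some bound is needed, since $\hat R_n=0$.

Put $H_\mu=\max_l\min_k|\hat\mu_l-\mu_k^0|$ and $H_\beta=\max_l\min_k\|\hat\beta_l-\beta_k^0\|$, where $\|\cdot\|$ is the $L^2$ norm. The conclusions of Li et al. (2021) are the following.

- **(C1)** If $A_n\to\infty$ and $A_nm/n\to0$, then $P(\hat K_n=K_0)\to1$.
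- **(C2)** If $m\asymp n^{1/(a+2b)}$, with $a,b$ as below, then $H_\mu=O_p(n^{-1/2})$ and $H_\beta=O_p(n^{-(2b-1)/(2a+4b)})$.

## 3. Theoretical results

We write "whp" for "with probability tending to one", and $c,C$ for positive constants that may change from line to line. For $x\ge0$, let $\phi_*(x)$ and $\phi^*(x)$ be the smaller and the larger of $\phi(x)$ and $\phi(-x)$. The following conditions regroup those we need from Assumptions 1–9 of Li et al. (2021). We make explicit the normalization of the loss and the positivity of the kernel at zero.

**Assumption 1.** The number $K_0$ is fixed, the pairs $(\mu_k^0,\beta_k^0)$ are distinct, and the proportions $\pi_k=P(Z=k)$ have minimum $\pi_*>0$.

**Assumption 2.** The loss is convex, $\phi(0)=0<\phi(x)$ for $x\ne0$, and $L_0=E\phi(\epsilon)<\infty$. A subgradient $\psi$ satisfies $E\psi(\epsilon)=0$ and $E\psi^2(\epsilon)<\infty$. For some $c_1>0$, all small $|u|$ and all $v$,

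$$E\psi(\epsilon+u)=c_1u+O(u^2),\qquad E\{\psi(\epsilon+u)-\psi(\epsilon)\}^2\le C|u|,\qquad|\psi(v+u)-\psi(v)|\le C.$$

**Assumption 3.** We have $\lambda_j\asymp j^{-a}$ and $\beta_k^0=\sum_jb_{kj}\varphi_j$ with $|b_{kj}|\le Cj^{-b}$, where $a>1$ and $b>a/2+1$.

**Assumption 4.** The process $X$ is centered with $C^2$ paths, $\int E(X'')^4<\infty$, and $\sup_tE|X(t)|^p<\infty$ for every $p>0$. The $t_{ij}$ are the $j/(\tilde m_i+1)$ quantiles of uniformly smooth densities that are uniformly bounded away from $0$ and $\infty$. The kernel is a smooth, compactly supported density, positive at zero. With $\tilde m=\min_i\tilde m_i$, we have $h_w\asymp\tilde m^{-1/5}$ and $\tilde mn^{-5/4}\to\infty$.

Li et al. (2021) also require unimodal errors with no mass at the jumps of $\psi$, spaced eigenvalues, and Hölder moment bounds on $X$. Our proofs do not use these conditions, and our examples satisfy them. Their remaining hypothesis, part of their Assumption 2, is that

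$$G(\mu,\beta):=E\{\phi(\epsilon-\mu-\langle X,\beta\rangle)-\phi(\epsilon)\}\ge g\big((\mu^2+\|\beta\|^2)^{1/2}\big)\tag{3}$$

for all $\mu$ and $\beta$, where $g$ is nonnegative, convex, and strictly convex and monotone near zero.

**Proposition 1.** *Let Assumptions 2–4 hold.*

*(i) No such $g$ satisfies (3) for all $\mu\in\mathbb R$ and $\beta\in L^2$.*

*(ii) Such a $g$ exists if $\beta$ is restricted to a fixed class $\mathcal G=\{\sum_jb_j\varphi_j:|b_j|\le Cj^{-b}\}$, or to $\mathcal G=\operatorname{span}(\varphi_1,\dots,\varphi_J)$ with $J$ fixed.*

By (i), the two printed theorems are vacuously true. By (ii), the restricted condition follows from the other assumptions. The substantive question is therefore whether (C1) and (C2) follow from those other assumptions. They do not.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\epsilon$ have a continuous distribution function. If $A_n\to\infty$ and $A_nm/n\to0$, then $P(\hat K_n=K_{\max})\to1$.*

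Thus (C1) fails in every such model when $K_{\max}>K_0$. No amendment of (3) that admits continuous errors can save it.

**Theorem 2.** *Let Assumptions 1–4 hold with $K_0=2$ and $m\asymp n^{1/(a+2b)}$. Let $\phi$ be even and let $\epsilon$ have a continuous distribution function. Suppose that either*

*(a) $\epsilon$ is unbounded, or*

*(b) $\phi$ is strictly convex and $P\{|Y-f_{3-Z}(X)|<|Y-f_Z(X)|\}>0$.*

*Then there is an $\eta>0$ such that, whp,*

$$\max_l\min_k\big\{|\hat\mu_l-\mu_k^0|+\|\hat\beta_l-\beta_k^0\|\big\}\ge\eta.\tag{4}$$

*In particular, if the groups share their intercept or their slope, then $H_\mu+H_\beta\ge\eta$ whp.*

Case (b) says that, for such losses, any overlap of the two groups destroys consistency. The cause is the estimated partition, as the next result shows. Let $(\tilde\mu_k,\tilde\beta_k)$ be the coefficients of any minimizer of $\sum_{i:Z_i=k}\phi(Y_i-w_i)$ over $w\in V$.

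**Theorem 3.** *Let Assumptions 1–4 hold and let $m\asymp n^{1/(a+2b)}$. Then, for each $k$,*

$$|\tilde\mu_k-\mu_k^0|=O_p(n^{-1/2}),\qquad\|\tilde\beta_k-\beta_k^0\|=O_p(n^{-(2b-1)/(2a+4b)}).$$

*In particular, (C2) holds when $K_0=1$.*

Tied eigenvalues are allowed. This does not conflict with the counterexample with ties in Hall and Horowitz (2007), whose eigenvalues violate the two-sided bound in Assumption 3.

For unknown groups, define $\Delta(x)=\min_{k\ne l}|f_k(x)-f_l(x)|$. We add a quantitative version of the identifiability condition of Hennig (2000), which keeps the design from concentrating on a few hyperplanes.

**Assumption 5.** There are $\kappa>0$ and $\vartheta<1/K_0$ such that $P(|\mu+\langle X,\gamma\rangle|\le\kappa)\le\vartheta$ whenever $E(\mu+\langle X,\gamma\rangle)^2=1$.

**Theorem 4.** *Let Assumptions 1–5 hold, with $K_0\ge2$, $m\asymp n^{1/(a+2b)}$ and $|\epsilon|\le\sigma$ almost surely. There is a $\Delta_0$, depending only on $\phi$, $\sigma$ and $\pi_*$, with the following property. If $\Delta(X)\ge\Delta_0$ almost surely, then whp every optimal partition into $K_0$ groups is the true partition, and (C2) holds.*

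The last result repairs the criterion. It needs neither bounded errors nor Assumption 5.

**Theorem 5.** *Let Assumptions 1–4 hold, let $m\asymp n^{1/(a+2b)}$, and let $\epsilon$ have a continuous distribution function. There is a $\nu_0$, depending only on $\phi$, the law of $\epsilon$ and $K_{\max}$, such that $P(\hat K_n=K_0)\to1$ whenever $\nu_n\to\nu\in(0,\infty)$, $\nu\{q(K_0+1)-q(K_0)\}>\nu_0$ and, if $K_0\ge2$,*

$$\Lambda:=\pi_*E\phi_*\big\{(\Delta(X)/2-|\epsilon|)_+\big\}>L_0\,e^{\nu\{q(K_0)-q(1)\}}.$$

## 4. Examples

Let $\varphi_1=1$ and $\varphi_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$. Put $X=\sum_jj^{-4}\zeta_j\varphi_j$, where the $\zeta_j$ are i.i.d. with mean zero, variance one and all moments finite. The $C^2$ norm of $X$ is at most $C\sum_jj^{-2}|\zeta_j|$, so it has all moments. Also $\lambda_j=j^{-8}$ and $\lambda_j-\lambda_{j+1}\ge cj^{-9}$. Take $a=8$, $b=6$ and $n^2$ equally spaced observation times. With (3) restricted as in Proposition 1(ii), each model below meets all the assumptions of Li et al. (2021).

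**Example 1.** Let the $\zeta_j$ be Gaussian and $\epsilon\sim N(0,0.2^2)$. Take two equally likely groups with intercept zero and slopes $\varphi_1\pm\varphi_2$. This is an infinite-rank analogue of the first simulation design of Li et al. (2021). For squared, absolute or Huber loss, Theorem 1 refutes (C1) when $K_{\max}\ge3$, and Theorem 2 refutes (C2).

**Example 2.** This example uses the crossing-lines idea of Hennig (2000). Let the $\zeta_j$ be random signs and use squared loss. Let $F$ be the equal mixture of $N(1/2,1)$ and $N(-1/2,1)$. Its log-density is $-y^2/2+\log\cosh(y/2)$ plus a constant, which is concave, so $F$ is unimodal. Consider three models:

1. two equally likely groups, intercepts $\pm1/2$, slope zero, and $\epsilon\sim N(0,1)$;
2. two equally likely groups, intercept zero, slopes $\pm\varphi_1/2$, and $\epsilon\sim N(0,1)$;
3. one group, intercept and slope zero, and $\epsilon\sim F$.

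In each model, $Y$ has law $F$ and is independent of $X$, so the data have the same distribution. The first two models have disjoint sets of intercepts and disjoint sets of slopes. The third has a different $K_0$. Hence no estimator achieves (C1), or either half of (C2), in all admissible models.

Now replace $1/2$ by a large constant in the first two models, and take uniform errors on $[-1,1]$. The two models still give the same data, so Assumption 5 cannot simply be deleted from Theorem 4.

**Example 3.** Let the $\zeta_j$ be uniform, let $\epsilon$ be uniform on $[-1,1]$, and use squared or absolute loss. Take intercepts $\pm M$ and slopes $\varphi_1\pm\varphi_2$. A nonconstant variable $\mu+\langle X,\gamma\rangle$ is log-concave, so its density is at most $1/s$, where $s$ is its standard deviation. Suppose its second moment is one, and take $\kappa\le1/3$ and $s_0\le1/2$. The probability in Assumption 5 is at most $2\kappa/s_0$ if $s\ge s_0$. By Chebyshev's inequality it is at most $4s_0^2$ otherwise. Choosing $s_0$ and then $\kappa$ small verifies the assumption. Since $\Delta(X)\ge2M-1$, Theorem 4 applies for large $M$.

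## 5. Discussion

With continuous errors, each extra group lowers the optimal loss by an amount that does not vanish, so a vanishing penalty cannot control the number of groups. In the setting of Theorem 2, the loss is also lowered by moving the two true regression functions apart, which causes the bias.

Our results are asymptotic and concern the global minimizer (2), which is the estimator defined by Li et al. (2021). We have not rerun their simulations, which use a local search and a penalty that is not small. For instance, $n=200$, $m=2$ and $A_n=10\log\log n$ give $\nu_n\approx0.25$. The separation required in Theorem 4 is strong, and the admissible penalties in Theorem 5 depend on the unknown model. We do not claim that the constants in either theorem are sharp.

## Appendix A. Proofs

We write $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, and use $\|\cdot\|$ also for the operator norm. Splitting a long increment of $\psi$ into short ones gives the first bound below. The other two then follow from it and Assumption 2. For all $u$ and $v$,

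$$\begin{gathered}|\psi(v+u)-\psi(v)|\le C(1+|u|),\qquad|E\psi(\epsilon+u)-c_1u|\le Cu^2,\\ E\{\psi(\epsilon+u)-\psi(\epsilon)\}^2\le C(|u|+u^2).\end{gathered}\tag{A.1}$$

In particular $|E\psi(\epsilon+u)|\le C|u|$. Integrating, and using convexity for the lower bound, we obtain

$$|\phi(\epsilon+x)-\phi(\epsilon+x')|\le C|x-x'|\,(1+|\psi(\epsilon)|+|x|+|x'|),\tag{A.2}$$

$$c(u^2\wedge1)\le E\phi(\epsilon+u)-L_0\le Cu^2.\tag{A.3}$$

### A.1. Proof of Proposition 1

(i) By (3) and (A.3), $g(t)\le G(0,t\varphi_j)\le Ct^2\lambda_j\to0$ as $j\to\infty$. So $g$ vanishes identically and is not strictly convex near zero.

(ii) The function $G$ is convex and continuous, and $G(0,0)=0$. By (A.3), it is positive elsewhere on $\mathbb R\times\mathcal G$. Its minimum $g_0(t)$ over the compact set $\{(\mu,\beta):\mu^2+\|\beta\|^2=t^2,\ \beta\in\mathcal G\}$ is therefore positive for $t>0$. By convexity, $g_0(t)/t$ is nondecreasing. Take $g(t)=\int_0^tg_0(s)(1+s)^{-1}ds$. The integrand is strictly increasing and at most $g_0(t)/t$, so $g$ is increasing, strictly convex and at most $g_0$. ∎

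### A.2. Proof of Theorem 1

Let $\bar E$ denote expectation given the curves and their measurements. Under this conditioning, $V$ is fixed and the $Y_i$ are independent. Put $\delta_n=\{(m/n)\log(en/m)\}^{1/2}$.

**Lemma 1.** *Let $m=o(n)$, fix $K$, and let $\chi:\mathbb R\to[0,T]$ have intervals as sublevel sets. Then*

$$\sup_{w_1,\dots,w_K\in V}\Big|\frac1n\sum_i\Big\{\min_l\chi(Y_i-w_{li})-\bar E\min_l\chi(Y_i-w_{li})\Big\}\Big|=O_p(\delta_n).$$

*Proof.* With $I_s=\{\chi\le s\}$, we have

$$\min_l\chi(Y_i-w_{li})=\int_0^T1\{Y_i-w_{li}\notin I_s\text{ for all }l\}\,ds.$$

It suffices to treat these indicators uniformly in $s$ and $w$. We use two standard facts from Vapnik–Chervonenkis theory (Devroye and Lugosi, 2001, Chapters 3–4).

First, as $v$ ranges over a space of dimension at most $m+1$, the families $\{i:v_i>Y_i\}$ and $\{i:v_i<Y_i\}$ each contain at most $N_0=\{en/(m+1)\}^{m+1}$ sets. Since $V$ contains the constants, each indicator vector above is a fixed Boolean combination of $2K$ such sets or their complements. Hence there are at most $N=(4N_0)^{2K}$ indicator vectors.

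Second, for independent observations and a class that always produces at most $N$ indicator vectors, symmetrization bounds the expected uniform deviation by $C\{\log(2N)/n\}^{1/2}$. Here this is $O(\delta_n)$. ∎

*Proof of Theorem 1.* The conditions on $A_n$ give $m=o(n)$ and $\nu_n\to0$. Fix $K$, and choose $\eta>0$ with $\sup_yP(|\epsilon-y|\le\eta)\le1/(4K)$. Apply Lemma 1 to $\chi(x)=1\{|x|>\eta\}$, for which each conditional expectation is at least $3/4$. Whp, every choice of $K$ fits leaves at least $2n/3$ observations farther than $\eta$ from all the fits. In particular,

$$\hat R_K\ge\tfrac23\phi_*(\eta)\quad\text{whp}.\tag{A.4}$$

Take the optimal $K$ fits, and choose $M$ with $P(|Y|>M)<1/3$. Whp, at least $n/3$ of these distant observations have $|Y_i|\le M$. Cover $[-M,M]$ by a fixed number $N_1$ of intervals of length $\eta'$, where $\phi^*(\eta')\le\phi_*(\eta)/2$. One interval contains at least $n/(3N_1)$ of these responses. Adding its midpoint as a constant fit gives

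$$\hat R_{K+1}\le\hat R_K-\phi_*(\eta)/(6N_1).$$

Also $\hat R_K\le n^{-1}\sum_i\phi(Y_i)\to E\phi(Y)$, which is finite by (A.3). Thus $\log\hat R_{K+1}\le\log\hat R_K-c$ whp, while the penalties differ by $o(1)$. Apply this to each $K<K_{\max}$. ∎

### A.3. The estimated principal components

From now on $m\asymp n^{1/(a+2b)}$, so that

$$n^{-1/2}\asymp m^{-a/2-b}=o(m^{-a}).$$

Let $Q=I-\hat P$. Define $v_k^0\in V$ and its approximation error $r_k\in\mathbb R^n$ by

$$v_{ki}^0=\mu_k^0+\langle U_i,\hat P\beta_k^0\rangle,\qquad r_{ki}=f_k(X_i)-v_{ki}^0=\langle X_i-U_i,\beta_k^0\rangle+\langle U_i,Q\beta_k^0\rangle.$$

**Lemma 2.** *Let $S$ be the whole sample or a true group, and fix $\delta>0$.*

*(i) $\sum_i\|U_i-X_i\|^2=O_p(1)$, and uniformly in $(\mu,\gamma)\in\mathbb R\times L^2$,*

$$\frac1{|S|}\sum_{i\in S}(\mu+\langle U_i,\gamma\rangle)^2=\mu^2+\langle\Sigma\gamma,\gamma\rangle+O_p(n^{-1/2})(\mu^2+\|\gamma\|^2).$$

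*(ii) Whp, every $v\in V$, with coefficients $(\mu,\gamma)$ and restriction $v_S$ to $S$, satisfies*

$$|\mu|+\|\gamma\|\le Cm^{-b}|v_S|_2,\qquad|v|_\infty\le n^\delta m^{-b}|v_S|_2.$$

*(iii) $\|Q\beta_k^0\|=O_p(m^{1/2-b})$, $|r_k|_2^2=O_p(m)$ and $|r_k|_\infty=o_p(1)$.*

*Proof.* (i) Under Assumption 4, the local linear weights at $t$ reproduce linear functions and vanish when $|t_{ij}-t|>Ch_w$. Their absolute values have sum at most $C$ and maximum at most $C/(\tilde mh_w)$ (Tsybakov, 2009, Section 1.6). By Taylor's formula, the smoothing bias at $t$ is at most $Ch_w\int_{|s-t|\le Ch_w}|X_i''(s)|\,ds$. Therefore

$$E\|\hat X_i-X_i\|^2\le C\{h_w^4+(\tilde mh_w)^{-1}\}=o(n^{-1}).$$

Centering shifts every curve by the same $O_p(n^{-1/2})$ term. Hence $\sum_i\|U_i-X_i\|^2=O_p(1)$ and $\max_i\|U_i-X_i\|=o_p(1)$. Since $\|X\|$ has all moments, we also have $\max_i\|U_i\|=o_p(n^\delta)$.

Whp $|S|\ge\pi_*n/2$. A variance computation shows that the averages of $X_i$ and $X_i\otimes X_i-\Sigma$ over $S$ are $O_p(n^{-1/2})$, in the $L^2$ and Hilbert–Schmidt norms respectively. By Cauchy–Schwarz the same holds with $U_i$ in place of $X_i$. This proves (i), and also $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$.

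(ii) Weyl's inequality $|\hat\lambda_j-\lambda_j|\le\|\hat\Sigma-\Sigma\|$ gives $\hat\lambda_m\ge cm^{-a}$ and $\hat\lambda_{m+1}\le Cm^{-a}$ whp. For $\gamma=\hat P\gamma$, part (i) then yields $|v_S|_2^2\ge cnm^{-a}(\mu^2+\|\gamma\|^2)$. This is the first bound, because $nm^{-a}\asymp m^{2b}$. The second follows from the bound on $\max_i\|U_i\|$.

(iii) Since $Q$ commutes with $\hat\Sigma$,

$$\lambda_jQ\varphi_j=\hat\Sigma Q\varphi_j+Q(\Sigma-\hat\Sigma)\varphi_j,\qquad\text{so}\qquad(\lambda_j-\hat\lambda_{m+1})\|Q\varphi_j\|\le\|\hat\Sigma-\Sigma\|.$$

This is the identity behind the theorem of Davis and Kahan (1970). We use it only far from the cutoff. For a small constant $\alpha\in(0,1)$, whp $\lambda_j\ge2\hat\lambda_{m+1}$ for all $j\le\alpha m$. As $|b_{kj}|/\lambda_j\le Cj^{a/2-1}$,

$$\|Q\beta_k^0\|\le2\|\hat\Sigma-\Sigma\|\sum_{j\le\alpha m}\frac{|b_{kj}|}{\lambda_j}+\Big(\sum_{j>\alpha m}b_{kj}^2\Big)^{1/2}=O_p(m^{-b})+O(m^{1/2-b}).$$

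It follows that $|r_k|_2^2\le O_p(1)+2n\hat\lambda_{m+1}\|Q\beta_k^0\|^2=O_p(m)$. Finally, $|r_k|_\infty\le o_p(1)+\max_i\|U_i\|\,\|Q\beta_k^0\|=o_p(1)$, since $\delta$ can be taken arbitrarily small. ∎

### A.4. Proof of Theorem 2

Let $R(g_1,g_2)=E\min_l\phi\{Y-g_l(X)\}$. Move the true functions apart by setting

$$g_\pm^t=(f_1+f_2)/2\pm t(f_1-f_2)/2,\qquad\rho(t)=R(g_+^t,g_-^t),\qquad t>0.$$

Put $d=\{f_Z(X)-f_{3-Z}(X)\}/2$. Let $e=\epsilon$ if $d\ge0$, and $e=-\epsilon$ otherwise. Then $W=|Y-\{f_1(X)+f_2(X)\}/2|$ equals $\big||d|+e\big|$. Since $\phi$ is even, $\rho(t)=E\phi(W-t|d|)$.

The errors are continuous, so almost surely neither $e$ nor $W-|d|$ is a jump point of $\psi$. Off its jumps $\psi$ is odd, so $E\{|d|\psi(e)\}=E(d)\,E\psi(\epsilon)=0$. By (A.2) we may differentiate under the expectation, which gives

$$\rho'(1)=-E\big[|d|\,\{\psi(W-|d|)-\psi(e)\}\big].$$

The integrand is nonnegative because $W-|d|\ge e$. We check that it is positive with positive probability.

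In case (b), the stated event is $\{e<-|d|<0\}$. On it $W-|d|>e$, and $\psi$ is strictly increasing.

In case (a), consider the event $\{e<-2|d|<0\}$. On it $W-|d|>0>e$, so the integrand is positive. We have $P(d\ne0)>0$ by Assumptions 1 and 3. Given $X$ with $d\neq0$, both signs of $d$ have positive probability, and $\epsilon$ is independent and unbounded. So the event has positive probability.

Thus $\rho'(1)<0$, and we fix $t>1$ with $\rho(t)<\rho(1)$.

Now fix any two affine functions $g_1,g_2$ with $L^2$ slopes, and any $\eta\in(0,1]$. Consider fits whose coefficients lie within $\eta$ of those of $g_1,g_2$. Uniformly over these fits, the objective in (2) differs from $R(g_1,g_2)$ by at most $C\eta+o_p(1)$, with $C$ free of $\eta$. This follows from (A.2), Cauchy–Schwarz, Lemma 2(i) and the law of large numbers.

By Lemma 2(iii), applying $\hat P$ changes the slopes of $g_\pm^t$ by $o_p(1)$. Hence $\hat R_2\le\rho(t)+o_p(1)$. If (4) fails, the optimal fits lie within $\eta$ of one of the four pairs $(f_k,f_{k'})$. Each pair has $R(f_k,f_{k'})\ge R(f_1,f_2)=\rho(1)$, so then $\hat R_2\ge\rho(1)-C\eta-o_p(1)$. For small $\eta$, the two bounds are incompatible whp. This proves (4).

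With a common intercept or slope, the left side of (4) is at most $H_\mu+H_\beta$. ∎

### A.5. Proof of Theorem 3

The next lemma reduces M-estimation to least squares. It is the convexity argument of Pollard (1991) in growing dimension; compare He and Shao (2000).

**Lemma 3.** *Let $N,m\le n$, and let $V'\subset\mathbb R^N$ be a nonrandom subspace of dimension at most $m+1$, with orthogonal projection $\Pi$. Suppose that $|v|_\infty\le\tau|v|_2$ on $V'$, where $\tau m^{3/2}\log n\to0$. Let $r$ be nonrandom with $|r|_2^2\le C_0m$, and put*

$$\Psi=(\psi(\epsilon_i))_{i\le N},\qquad u^*=\Pi(r+\Psi/c_1).$$

*Then $E|u^*|_2^2=O(m)$, and whp every minimizer $\hat u$ of $\Gamma(u)=\sum_i\phi(\epsilon_i+r_i-u_i)$ over $V'$ satisfies $|\hat u-u^*|_2<1$. For given $\tau$ and $C_0$, these conclusions are uniform in $N$, $V'$ and $r$.*

*Proof.* First, $E|u^*|_2^2\le|r|_2^2+(m+1)E\psi^2(\epsilon)/c_1^2=O(m)$. Fix $M$, and consider $u,w\in V'$ with $|u|_2\le M\sqrt m$ and $|w|_2=1$. With $x=r-u$,

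$$\Gamma(u+w)-\Gamma(u)=-w^\top\Psi-J(u,w),$$

where

$$J(u,w)=\sum_iw_i\int_0^1\{\psi(\epsilon_i+x_i-sw_i)-\psi(\epsilon_i)\}\,ds.$$

Put $y_i=|x_i|+|w_i|$. Then $|y|_2\le C\sqrt m$ and $|w|_\infty\le\tau$, so (A.1) gives

$$|EJ-c_1(w^\top x-\tfrac12)|\le C\sum_i|w_i|y_i^2\le C\tau m\to0.$$

Also by (A.1), the independent summands of $J$ are bounded by $C\tau\sqrt m$, and their variances add up to at most $C\sum_iw_i^2(y_i+y_i^2)\le C\tau\sqrt m$. Bernstein's inequality yields

$$P(|J-EJ|>c_1/8)\le2\exp\{-c/(\tau\sqrt m)\}.$$

The pairs $(u,w)$ have an $n^{-2}$-net of size at most $\exp(Cm\log n)$. A union bound over this net tends to zero because $\tau m^{3/2}\log n\to0$. By (A.1), $u\mapsto\Gamma(u)+u^\top\Psi$ is $C\sqrt n$-Lipschitz on the ball of radius $M\sqrt m+1$. Hence $J$ and $EJ$ are $C\sqrt n$-Lipschitz in $(u,w)$. So whp, for all such pairs,

$$\Gamma(u+w)-\Gamma(u)\ge-w^\top\{\Psi+c_1(r-u)\}+c_1/4.$$

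If $|u^*|_2\le M\sqrt m$, we may take $u=u^*$, and the first term on the right vanishes. Then $\Gamma$ exceeds $\Gamma(u^*)$ on the unit sphere of $V'$ about $u^*$. By convexity, all minimizers lie inside that sphere. Let $M\to\infty$. ∎

*Proof of Theorem 3.* Let $S=\{i:Z_i=k\}$, so that $Y_i=v_{ki}^0+r_{ki}+\epsilon_i$ on $S$. Condition on the labels, the curves and their measurements. By Lemma 2, Lemma 3 applies to the restrictions of $V$ and $r_k$ to $S$, with $\tau=n^\delta m^{-b}$. Its condition on $\tau$ holds for small $\delta$ because $b>3/2$. The minimizer is

$$\hat u_i=\tilde\mu_k-\mu_k^0+\langle U_i,\gamma\rangle,\qquad\gamma=\tilde\beta_k-\hat P\beta_k^0,$$

and $|\hat u|_2=O_p(\sqrt m)$. Parts (ii) and (iii) of Lemma 2 give

$$\|\tilde\beta_k-\beta_k^0\|\le\|\gamma\|+\|Q\beta_k^0\|=O_p(m^{1/2-b})=O_p(n^{-(2b-1)/(2a+4b)}).$$

Let bars denote averages over $S$. The projection $\Pi$ preserves averages, since its range contains the constants. Hence $|\hat u-u^*|_2<1$ implies

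$$\big|\tilde\mu_k-\mu_k^0+\langle\bar U,\gamma\rangle-\bar r_k-\bar\Psi/c_1\big|\le|S|^{-1/2}.$$

Each of $\bar\Psi$, $\bar X$ and $\bar U$ is $O_p(n^{-1/2})$. So is $\bar r_k=\langle\bar X,\beta_k^0\rangle-\langle\bar U,\hat P\beta_k^0\rangle$. The intercept rate follows. ∎

### A.6. Proofs of Theorems 4 and 5

Use the fits $v_k^0$ in (2). By (A.2), Cauchy–Schwarz and Lemma 2(iii),

$$\hat R_{K_0}\le\frac1n\sum_i\phi(\epsilon_i)+O_p\big(\sqrt{m/n}\big).\tag{A.5}$$

*Proof of Theorem 4.* We show that the optimal fits are uniformly accurate and deduce that they classify without error. Bonhomme and Manresa (2015) use a similar reduction to known groups for panel data.

*Step 1: a scalar inequality.* Choose $D_0\ge\sigma+1$ with $\phi_*(D_0-\sigma)\ge\phi^*(\sigma)+1$. Put $T=1+\phi^*(D_0+\sigma)/\pi_*$, and choose $D\ge D_0$ with $\phi_*(D-\sigma)\ge T$. Set $\Delta_0=2D$ and $\chi=\phi\wedge T$. Then, for every $t$,

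$$E\chi(\epsilon+t)\ge L_0+c(t^2\wedge1).\tag{A.6}$$

Indeed, for $|t|\le D_0$ there is no truncation and (A.3) applies. For $|t|>D_0$ we have $\chi(\epsilon+t)\ge L_0+1$.

We claim that if $z_1,\dots,z_{K_0}$ are at least $2D$ apart, then for all real $u_1,\dots,u_{K_0}$,

$$\sum_k\pi_kE\min_l\chi(z_k+\epsilon-u_l)\ge L_0+c\sum_k\pi_k\min_l\{(z_k-u_l)^2\wedge1\}.\tag{A.7}$$

The intervals $(z_k-D,z_k+D)$ are disjoint, and $\chi(z_k+\epsilon-u_l)=T$ when $u_l$ lies outside the $k$th one. If some interval contains no $u_l$, the left side is at least $\pi_*T\ge L_0+1$. Otherwise each interval contains exactly one $u_l$, and (A.6) proves the claim.

*Step 2: the fits are accurate at most observations.* Let $w_1,\dots,w_{K_0}$ be optimal. Since the errors are bounded, (A.5) gives $\hat R_{K_0}\le L_0+O_p(\delta_n)$. Combine this with $\chi\le\phi$, Lemma 1, and (A.7) at $z_k=f_k(X_i)$. For each $k$,

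$$\frac1n\sum_i\min_l\{(w_{li}-f_k(X_i))^2\wedge1\}=O_p(\delta_n).$$

By Lemma 2(iii), the same holds with $v_{ki}^0$ in place of $f_k(X_i)$. Put $t_n=m^{-a/2-1/4}$, so that

$$\delta_n/t_n^2\asymp m^{1+a/2-b}\sqrt{\log n}\to0.$$

By Markov's inequality, $\min_l|w_{li}-v_{ki}^0|\le t_n$ for all but $o_p(n)$ indices. Fix $\vartheta'\in(\vartheta,1/K_0)$. Whp, for each $k$ there is an $l(k)$ such that $|w_{l(k),i}-v_{ki}^0|\le t_n$ for more than $\vartheta'n$ indices.

*Step 3: a small-ball bound.* Following the method of Mendelson (2015), we show that whp every nonzero $v\in V$ satisfies

$$\#\{i:|v_i|\le\kappa|v|_2/(4\sqrt n)\}\le\vartheta'n.\tag{A.8}$$

Normalize $v$ so that $|v|_2^2=n$. By Lemma 2, whp its coefficients satisfy $|\mu|+\|\gamma\|\le B=Cm^{a/2}$ and $\mu^2+\langle\Sigma\gamma,\gamma\rangle\ge1/4$, uniformly in $v$. Take a Lipschitz function $\omega$ with

$$1\{|x|\le\kappa/4\}\le\omega(x)\le1\{|x|\le\kappa/2\}.$$

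For each fixed pair of such coefficients, Assumption 5 gives $E\omega(\mu+\langle X,\gamma\rangle)\le\vartheta$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$E\sup_{|\mu|+\|\gamma\|\le B}\Big|\frac1n\sum_i\omega(\mu+\langle X_i,\gamma\rangle)-E\omega(\mu+\langle X,\gamma\rangle)\Big|\le4\operatorname{Lip}(\omega)B\Big(\frac{1+E\|X\|^2}{n}\Big)^{1/2}.$$

Replacing $X_i$ by $U_i$ changes the average by $O_p(B/\sqrt n)$, uniformly. Since $B/\sqrt n\to0$, (A.8) follows.

*Step 4: exact recovery.* Apply (A.8) to $v=w_{l(k)}-v_k^0$. Step 2 forces $|v|_2\le4\sqrt n\,t_n/\kappa$. By Lemma 2(ii), $|v|_\infty\le Cn^\delta m^{-1/4}$, which tends to zero for small $\delta$. Since $|r_k|_\infty=o_p(1)$, whp

$$\max_i|w_{l(k),i}-f_k(X_i)|<1\qquad\text{for every }k.$$

Separation makes $k\mapsto l(k)$ a permutation. An observation from group $k$ has loss at most $\phi^*(\sigma+1)<T$ under $w_{l(k)}$. Under every other fit its loss is at least $\phi_*(2D-1-\sigma)\ge T$. The optimal partition is therefore the true one, and the optimal fits minimize the loss within the true groups. Theorem 3 gives (C2). ∎

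*Proof of Theorem 5.* Take $\eta$ from (A.4) for $K=K_{\max}$, and put $\nu_0=\log\{3L_0/(2\phi_*(\eta))\}$. By (A.5), $\hat R_{K_0}\le L_0+o_p(1)$.

If $K_0<K\le K_{\max}$, then $\hat R_K\ge\hat R_{K_{\max}}$, and (A.4) gives $\log\hat R_{K_0}-\log\hat R_K\le\nu_0+o_p(1)$. Whp this is less than the additional penalty.

Now let $K<K_0$. The $K_0$ open intervals of radius $\Delta(X_i)/2$ about the values $f_k(X_i)$ are disjoint, so one of them contains none of $w_{1i},\dots,w_{Ki}$. Lemma 1 with $\chi=\phi\wedge T$ and the law of large numbers give, for every fixed $T$,

$$\hat R_K\ge\pi_*E\big[T\wedge\phi_*\{(\Delta(X)/2-|\epsilon|)_+\}\big]-o_p(1).$$

As $T\to\infty$, the first term increases to $\Lambda$. Choose $T$ so that it exceeds $L_0e^{\nu\{q(K_0)-q(1)\}}$. Whp, $\log\hat R_K-\log\hat R_{K_0}$ then exceeds the saving in penalty. Hence $\hat K_n=K_0$ whp. ∎
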